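\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\ind}{\mathrel{\perp\mkern-9.5mu\perp}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\hgt}{ht}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rmk}[lemma]{Remark}

\title{Computing with Context-Specific Links: Conditional Independence
Implication is Undecidable under Positivity and under Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
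\maketitle

\begin{abstract}
No algorithm decides whether a finite list of conditional independence
statements forces another one. The models behind this known result are
deterministic and fine-tuned, so they violate two customary assumptions of
graphical modeling: positivity and stability. We show that neither assumption
restores decidability. For strictly positive distributions, implication is
undecidable already for statements about single variables with at most one
conditioning variable. The same holds arbitrarily close to the uniform
distribution, and for non-degenerate Gaussian vectors. Hence no effective
extension of the graphoid axioms is complete. Implication is also undecidable
for stable independences, those that hold for every law of the exogenous
noises. Once a finite sample space is given, reasoning about stable
independences becomes decidable: answering questions of Garrabrant, we show
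that temporal inference with finite factored sets is decidable and
co-2NEXP-complete. Our constructions have a parallel in an observation of Rabel,
G\"unther, Runge and Gerhardus, that a link of a pooled model can be absent on
the states reached in a particular context.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reasoning with graphical models, and constraint-based causal discovery in
particular, rests on deriving conditional independences from other
conditional independences. The \emph{implication problem} asks whether every
distribution that satisfies given statements also satisfies a further one. For
discrete variables of unrestricted range it is undecidable \cite{Li,KY}.

Applications rarely admit all distributions. One usually assumes
\emph{positivity}, that every joint state has positive probability. This is the
setting of the graphoid axioms \cite{PearlPaz,Pearl88}. In causal modeling one
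also discards independences that are due to fine-tuned parameters. We use the
following version of this requirement and call it \emph{stability}, after the
related notion in \cite[\S2.4]{Pearl09}: with the mechanisms held fixed, an
independence should hold for every law of the exogenous noises. Each assumption
makes more implications valid, and each excludes the models used in
\cite{Li,KY}. Does either make the problem decidable?

Our approach has a parallel in the study of multi-context systems by Rabel et
al.\ \cite{Rabel}. They track on which states a mechanism is actually evaluated.
A link of the pooled (``union'') graph may then be absent in a context, and the
union graph may have cycles although no context has any. In \cite{Rabel} this
effect comes from a lack of observational support, so it may seem to be ruled
out by positivity. The following analogue of their first example shows that a
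version of it survives.

\begin{example}\label{ex:intro}
Links that miss each other:\\
Let $X,Z\in\{\pm1\}$, and let $Y=(p,s)$ consist of a context $p\in\{0,1\}$ and
a sign $s\in\{\pm1\}$. For $0<\varepsilon<1$ and $c\in\{0,1\}$ consider the
density
\[
 \bigl(1+\varepsilon\,x\,s\,\one[p=0]\bigr)\,
 \bigl(1+\varepsilon\,s\,z\,\one[p=c]\bigr)
\]
relative to the uniform distribution. Both $X$ and $Z$ depend on $Y$, and
$X\ind Z\mid Y$. For $c=0$ we have $E[XZ]=\varepsilon^2/2$. For $c=1$ we have
$X\ind Z$.
\end{example}

Three features of this example matter:
\begin{enumerate}[label=(\alph*)]
\item Dependence passes through $Y$ only if the contexts reached by the first
link meet those to which the second link responds. Links therefore compose
like partial maps on contexts.
\item This does not depend on the size of $\varepsilon$. The distribution is
positive and can be arbitrarily close to uniform.
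\item A statement such as $X\ind Z\mid Y$ does not say how many contexts there
are.
\end{enumerate}
By (a) and (c), a fixed list of statements can describe arbitrarily many steps
of a computation. By (b), this need not conflict with positivity.

\paragraph{Contributions}
\begin{itemize}
\item Implication is undecidable for strictly positive distributions, even if
every statement concerns two single variables and at most one conditioning
variable (Prop.~\ref{prop:positive}). This is our main result.
\item Implication is undecidable for stable independence
(Prop.~\ref{prop:stable}). In neither setting is there a complete proof system
(Cor.~\ref{cor:axioms}).
\item On a given finite sample space, inferring temporal order from stable
independences is decidable and co-2NEXP-complete. Models of doubly exponential
size always suffice and are sometimes needed (Prop.~\ref{prop:temporal}). This
answers the questions on decidability and efficiency in
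\cite[\S7]{Garrabrant}.
\end{itemize}

\section{Related Literature}

The completeness of the (semi-)graphoid axioms was conjectured by Pearl and Paz
\cite{PearlPaz,Pearl88}. Studen\'y \cite{Studeny} showed that no finite list of
rules characterizes conditional independence. Undecidability was proved by Li
\cite{Li} and by K\"uhne and Yashfe \cite{KY}. Li's proof builds on Herrmann's
theorem for embedded multivalued dependencies \cite{Herrmann}. These proofs
encode group operations by triples of variables that are pairwise independent
while any two determine the third. Unless the variables are constant, such a
triple is neither positive nor stable. We are not aware of an earlier
undecidability result under either assumption. For \emph{scalar} Gaussian
variables there is no finite axiomatization \cite{Sullivant}, but implication is
decidable; Boege \cite{Boege} determines its complexity.

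Stable independence was introduced by Garrabrant \cite{Garrabrant} as
conditional orthogonality. It is developed further, under the name structural
independence, in \cite{FSM,Mayer}. It satisfies the compositional semi-graphoid
axioms and generalizes d-separation. Context-specific independence goes back to
\cite{Boutilier}. For a \emph{given} labeled graph, the associated implication
and identification problems are coNP-hard \cite{Corander,Tikka}. Here the
structure is unknown.

With \cite{Rabel}, which builds on \cite{Guenther}, we share two ideas, though
none of its theorems is needed. One is to resolve a cyclic pooled structure by
the states that are actually reached. The other is to read independence off the
noises on which a solution-function depends within a context. Several further
tools are classical. We use Post's encoding of machines by words \cite{Post},
and the separation of derivable equations from those that fail in a finite
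semigroup, which goes back to Gurevich \cite{Gurevich}. Gurevich and Lewis
\cite{GurevichLewis} encode words by chains of tuples in the setting of database
dependencies. Products of correlations along cycles drive the scalar Gaussian
argument of \cite{Sullivant}. Assembling a density from interaction terms goes
back to Bahadur \cite{Bahadur}.

\section{Independence Models}\label{sec:defs}

\subsection{Statements and Implication}

Fix a finite set of variable \textbf{names}. A \textbf{statement} is an
expression $X\ind Y\mid Z$, where $X,Y,Z$ are tuples of names and $Z$ may be
empty. It is \textbf{simple} if $X$ and $Y$ are single names, $Z$ has at most one
name, and these names are distinct.

\begin{definition}
A finite set $\Sigma$ of statements \textbf{implies} a statement $\sigma$ for a
class of models if every model in the class that satisfies $\Sigma$ satisfies
$\sigma$. The ranges of the variables are not prescribed. A \textbf{positive
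distribution} gives each name a finite range and each joint state a positive
probability. A \textbf{regular Gaussian} gives each name a vector of some finite
dimension, the vectors being jointly Gaussian with invertible covariance matrix.
\end{definition}

Our reductions start from a standard fact. No decidable set of Turing machines
contains all machines that accept the blank tape and excludes all that halt and
reject it. The same holds for two-counter machines started with both counters
zero, because they simulate Turing machines \cite{Minsky}.

\subsection{Solution-Functions and Stability}

In a uniquely solvable structural causal model, every variable is a function of
the independent noises, its solution-function \cite[App.~C]{Rabel}. We keep only
these functions.

\begin{definition}\label{def:stable}
A \textbf{noise space} is a finite product $\Noise=\prod_{i\in I}\Noise_i$ of
finite nonempty sets. A \textbf{functional model} assigns to each name a function
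on a noise space. For $s,t\in\Noise$ and $J\subset I$, let $s_Jt$ be the point
that agrees with $s$ on $J$ and with $t$ elsewhere.

The statement $X\ind Y\mid Z$ holds \textbf{stably} if for every value $z$ there
is a set $J\subset I$, called a \textbf{split}, such that
\[
 Z(s)=Z(t)=z\quad\Longrightarrow\quad
 Z(s_Jt)=z,\quad X(s_Jt)=X(s),\quad Y(s_Jt)=Y(t).
\]
The \textbf{history} $h(X)$ is the set of $i\in I$ such that changing only the
coordinate $i$ can change $X$.
\end{definition}

A functional model satisfies a statement if the statement holds stably. The
split may depend on the context $z$. Directly from the definition:
\begin{itemize}
\item $X$ is a function of the coordinates in $h(X)$.
\item $X\ind Y$ holds stably if and only if $h(X)\cap h(Y)=\emptyset$.
\item $X\ind X\mid Z$ holds stably if and only if $X$ is a function of $Z$. We
abbreviate this statement by $Z\Rightarrow X$.
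\end{itemize}
In the language of \cite[\S4]{Garrabrant}, a split generates $X$ on the event
$Z=z$ and its complement generates $Y$. So Def.~\ref{def:stable} is conditional
orthogonality, and the following result applies.

\begin{lemma}[{Garrabrant \cite[\S5]{Garrabrant}}]\label{lemma:fundamental}
A statement holds stably if and only if it holds as a conditional independence
under every product distribution on $\Noise$.
\end{lemma}

\section{Undecidability of Implication}\label{sec:results}

\subsection{Positive Distributions}

\paragraph{Formalizing the Result:}
The valid instances of our reduction are valid for all distributions, while the
invalid ones have very regular counter-models. One reduction therefore covers
every class in between.

\begin{prop}\label{prop:positive}
From a Turing machine one can compute a finite set $\Sigma$ of simple statements
and a simple statement $\sigma$ such that:
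\begin{enumerate}[label=(\alph*)]
\item If the machine accepts, $\Sigma$ implies $\sigma$ for arbitrary random
variables.
\item If the machine rejects, then for every $\delta\in(0,1)$ there is a
positive distribution that satisfies $\Sigma$, violates $\sigma$, and has density
in $(1-\delta,1+\delta)$ relative to the uniform distribution. There is also a
regular Gaussian that satisfies $\Sigma$ and violates $\sigma$.
\end{enumerate}
Hence implication of simple statements is undecidable for positive distributions
and for regular Gaussians.
\end{prop}

\paragraph{The Proof-Idea:}
The statement $X\ind Z\mid Y$ makes the conditional expectation from $Z$ to $X$
factor through $Y$. A list of simple statements thus yields equations between
products of operators. We arrange these so that each passage around a cycle of
variables writes one letter of a word, and the equations rewrite that word as
the machine would.

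Positivity works against such cycles, because every passage strictly weakens the
dependence. We resolve each variable into contexts, as in
example~\ref{ex:intro}, and keep only the contexts that the computation reaches.
If the machine rejects, the resolved graph is finite and acyclic. All links can
then be weakened at once without disturbing any equation, and sufficiently weak
links can be assembled into one positive density. The details are in
\S\ref{sec:proofpositive}.

\subsection{Stable Independence}

\paragraph{Formalizing the Result:}
The densities just described have carefully chosen coefficients, so stability
needs a separate construction.

\begin{prop}\label{prop:stable}
From a two-counter machine one can compute a finite set $\Sigma$ of statements
and a statement $\sigma$ such that:
\begin{enumerate}[label=(\alph*)]
\item If the machine accepts, $\Sigma$ implies $\sigma$ for functional models.
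\item If the machine rejects, some functional model satisfies $\Sigma$ and
violates $\sigma$.
\end{enumerate}
Hence implication is undecidable for stable independence.
\end{prop}

\paragraph{The Proof-Idea:}
We use the vanishing of a link as a truth value. A predicate is represented by a
variable that depends on a probe $K$, except in the contexts where the predicate
holds. If one such variable is a function of others, its link vanishes wherever
all of theirs do. This gives the rules of the machine. To obtain ever new
counter values, we use a statement whose split depends on the context: the split
itself spells out the next value. The details are in \S\ref{sec:proofstable}.

\subsection{Consequences}

\begin{cor}\label{cor:axioms}
Consider positive distributions, regular Gaussians, or functional models.
\begin{enumerate}[label=(\roman*)]
\item The valid implications are not recursively enumerable. So no sound proof
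system with algorithmically checkable proofs is complete.
\item No computable function of the number of names bounds the ranges
(respectively dimensions, noise spaces) needed for counter-models.
\item It is undecidable whether a given set of statements is exactly the set of
statements satisfied by some model.
\end{enumerate}
\end{cor}
\begin{proof}
For fixed ranges or dimensions, the existence of a counter-model is a first-order
sentence over the reals, hence decidable by Tarski's theorem. For a fixed noise
space it is a finite search. This gives (ii). It also shows that the invalid
implications are recursively enumerable, which gives (i). Finally, reading
tuples as sets, there are finitely many sets of statements on given names. An
algorithm for (iii) would let us check whether a realizable one contains
$\Sigma$ and omits $\sigma$.
\end{proof}

\section{Proof for Positive Distributions}\label{sec:proofpositive}

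\subsection{Machines as Relations between Words}

A \textbf{presentation} consists of a finite alphabet with two distinguished
letters $g$ and $z$, and finitely many relations $u=v$ between nonempty words.
We write $w\sim w'$ if $w'$ arises from $w$ by repeatedly replacing one side of a
relation by the other. The presentation is \textbf{absorbing} if some word
equivalent to $g$ contains $z$. It is \textbf{bounded} if only finitely many
words are equivalent to $g$ and none of them contains $z$.

\begin{lemma}\label{lemma:words}
From a Turing machine one can compute a presentation that is absorbing if the
machine accepts, and bounded if it rejects. Moreover, no letter occurs twice in
one relation, counting both sides together.
\end{lemma}
\begin{proof}
This is Post's argument \cite{Post}. We may assume that the machine is
deterministic and never moves left of its starting cell. The letters are the
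tape symbols, the states, an end marker $\#$, and $g$. Let $z$ be the accepting
state, $q_0$ the initial state and $\square$ the blank. The relations are
\begin{align*}
 g&=q_0\#, \\
 q\#&=q\square\# &&\text{for each non-halting state $q$},\\
 qa&=a'q' &&\text{if in state $q$ on $a$ the machine writes $a'$, enters $q'$,
 moves right},\\
 cqa&=q'ca' &&\text{likewise for a move to the left, for each tape symbol $c$}.
\end{align*}
Call $\alpha q\beta\#$ and $\alpha g$ configurations, where $\alpha,\beta$ are
words of tape symbols. Replacements in either direction turn configurations into
configurations. A configuration admits at most one replacement from left to
right, and that replacement does not shorten it. Starting at $g$, these
replacements follow the run of the machine. So the presentation is absorbing if
the machine accepts.

Suppose the run ends in a rejecting configuration $w$. By determinism, the
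property ``left-to-right replacement ends in $w$'' is preserved by replacements
in both directions. Every word equivalent to $g$ therefore has length at most
$|w|$. None contains $z$, since a configuration containing $z$ admits no
left-to-right replacement and differs from $w$.

For the last claim, replace every occurrence of a letter in a relation by a
fresh copy, and add relations equating each copy with its original. Old
equivalences still hold. Conversely, mapping copies to originals preserves
lengths and turns new equivalences into old ones. So both properties are
preserved.
\end{proof}

\subsection{The Statements}

Fix a presentation as in lemma~\ref{lemma:words}. The names are $S$, $U$, $V$,
two names $a^-,a^+$ for each letter $a$, and one name $C_r$ for each relation
$r$. We write $(X,Y,Z)$ for the statement $X\ind Z\mid Y$ and call it a
\textbf{triangle}. The set $\Sigma$ consists of $z^-\ind z^+$ and the following
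triangles.
\begin{enumerate}[label=(T\arabic*)]
\item $(a^+,V,U)$ and $(a^+,U,b^-)$, for all letters $a\ne b$.
\item For each relation $r$ and each of its two sides $a_1\cdots a_k$, put
\[
 (Y_1,\ldots,Y_{2k+1})=(a_1^-,a_1^+,\ldots,a_k^-,a_k^+,V),
\]
and take $(U,Y_1,C_r)$, $(Y_1,C_r,Y_2)$, and $(C_r,Y_j,Y_{j+1})$ for
$2\le j\le 2k$.
\item $(S,U,g^-)$, $(S,g^-,g^+)$ and $(S,g^+,V)$.
\end{enumerate}
The statement $\sigma$ is $S\ind V$. All these statements are simple.

\begin{lemma}\label{lemma:valid}
If the presentation is absorbing, $\Sigma$ implies $\sigma$ for arbitrary random
variables.
\end{lemma}
\begin{proof}
Let $L_0(X)$ be the space of square-integrable functions of $X$ with mean zero.
Define $T_{XY}\colon L_0(Y)\to L_0(X)$ by $T_{XY}f=E[f(Y)\mid X]$. Then $X\ind Y$
if and only if $T_{XY}=0$. A triangle $(X,Y,Z)$ gives
$E[f(Z)\mid X,Y]=E[f(Z)\mid Y]$, and so by the tower property
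\begin{equation}\label{eq:compose}
 T_{XZ}=T_{XY}T_{YZ}.
\end{equation}
Define $W$ on nonempty words by
\[
 W(a)=T_{Ua^-}T_{a^-a^+}T_{a^+V},\qquad W(uv)=W(u)\,T_{VU}\,W(v).
\]
By (T1), $T_{a^+V}T_{VU}T_{Ub^-}=T_{a^+b^-}$ for $a\ne b$. Let $u$ be a side of
the relation $r$. Its letters are distinct, so with the notation of (T2),
\[
 W(u)=T_{UY_1}T_{Y_1Y_2}\cdots T_{Y_{2k}Y_{2k+1}}.
\]
The first two triangles of (T2) give
\[
 T_{UY_1}T_{Y_1Y_2}=T_{UY_1}T_{Y_1C_r}T_{C_rY_2}=T_{UC_r}T_{C_rY_2}.
\]
The remaining ones absorb the other factors one at a time, so that
$W(u)=T_{UC_r}T_{C_rV}$. This is the same for both sides of $r$. Hence
equivalent words have the same value of $W$.

We have $W(z)=0$ because $z^-\ind z^+$. As $g$ is equivalent to a word
containing $z$, also $W(g)=0$. By (T3), $T_{SV}=T_{SU}W(g)=0$.
\end{proof}

\subsection{Links and their Contexts}

We now prepare the counter-model. Define directed \textbf{links} between names,
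each labeled by a word. The entries involving $C_r$ range over both sides of each
relation, as in (T2).
\begin{center}
\begin{tabular}{ll}
\toprule
link $X\to Y$ & label $\lab(XY)$\\
\midrule
$a^+\to V$,\quad $a^+\to U$,\quad $V\to U$,\quad $U\to a^-$,\quad
$a^+\to b^-$ ($a\ne b$) & empty\\
$S\to U$,\quad $S\to g^-$,\quad $U\to C_r$,\quad $Y_1\to C_r$ & empty\\
$a^-\to a^+$ & $a$\\
$S\to g^+$,\quad $S\to V$ & $g$\\
$C_r\to Y_j$\quad ($2\le j\le 2k+1$) & $a_1\cdots a_{\lfloor j/2\rfloor}$\\
\bottomrule
\end{tabular}
\end{center}
No letter occurs twice in $r$, so the only link that receives two different
labels is $C_r\to V$. They are the two sides of $r$, and we choose either. Give
the names $S,a^+,V,U,a^-,C_r$ the levels $\lev=0,1,2,3,4,5$ respectively.
Inspection of the table shows:
\begin{enumerate}[label=(L\arabic*)]
\item No two names are linked in both directions.
\item For each triangle $(X,Y,Z)$ in $\Sigma$, the links $X\to Y$, $Y\to Z$ and
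$X\to Z$ exist, and $\lab(XZ)\sim\lab(XY)\lab(YZ)$.
\item Every link with empty label leads to a higher level.
\end{enumerate}
By (L1) and (L2), any three names carry at most one triangle of $\Sigma$.

The links contain cycles, for instance $U\to a^-\to a^+\to V\to U$. The next
lemma removes them by passing to contexts.

\begin{lemma}\label{lemma:matrices}
Let the presentation be bounded. There is a finite set $\Pi$ such that for every
$\varepsilon\in(0,1)$ there are $\Pi\times\Pi$ matrices $A_{XY}$, one for each
link, with entries in $[0,\varepsilon]$ and the following properties:
\begin{enumerate}[label=(\alph*)]
\item $A_{XZ}=A_{XY}A_{YZ}$ for each triangle $(X,Y,Z)$ in $\Sigma$.
\item $A_{z^-z^+}=0$ and $A_{SV}\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{context} is the equivalence class of a word $w$, possibly empty, such
that $ww'\sim g$ for some word $w'$. Let $\Pi$ be the set of contexts. Every word
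in a context is a prefix of one of the finitely many words equivalent to $g$. So
$\Pi$ is finite, and each $p\in\Pi$ has a largest word length $\hgt(p)$.

For $p\in\Pi$ and a word $u$, let $pu$ be the class obtained by appending $u$. It
depends only on the class of $u$. Moreover,
\[
 puv\in\Pi\ \Longrightarrow\ pu\in\Pi,
 \qquad
 pu\in\Pi\ \Longrightarrow\ \hgt(pu)\ge\hgt(p)+|u|.
\]
Put $\lambda(X,p)=6\hgt(p)+\lev(X)$. For a link $X\to Y$ with label $u$ and
$p,p'\in\Pi$, define
\[
 A_{XY}(p,p')=
 \begin{cases}
 \varepsilon^{\,\lambda(Y,p')-\lambda(X,p)}&\text{if }p'=pu,\\
 0&\text{otherwise.}
 \end{cases}
\]
Thus the link carries the context $p$ to $pu$, and it is absent in the context
$p$ if $pu\notin\Pi$. The exponent is at least one. For empty $u$ this is (L3).
Otherwise the first term of $\lambda$ grows by at least six and the second drops
by at most five.

For (a), let $u=\lab(XY)$ and $v=\lab(YZ)$. The entry $(p,p'')$ of
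$A_{XY}A_{YZ}$ vanishes unless $p''=puv$. In that case $pu\in\Pi$, and the
exponents add up to $\lambda(Z,p'')-\lambda(X,p)$. By (L2) this is the entry of
$A_{XZ}$. For (b), no $pz$ is a context, since no word equivalent to $g$ contains
$z$. The classes of the empty word and of $g$ are contexts, so $A_{SV}\ne0$.
\end{proof}

\subsection{The Counter-Model}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Part (a) follows from lemmas~\ref{lemma:words} and~\ref{lemma:valid}. For part
(b) the presentation is bounded, and we take the matrices of
lemma~\ref{lemma:matrices}.

Give every name the range $\Pi\times\{\pm1\}$. Averages below are taken with
respect to the uniform distribution on this range. For a link $X\to Y$ define
\[
 k_{XY}\bigl((p,s),(p',s')\bigr)=|\Pi|\,s\,s'\,A_{XY}(p,p').
\]
Because of the signs, $k_{XY}$ averages to zero in each of its two arguments. For
a triangle $(X,Y,Z)$ define a function of the three variables by
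\[
 k_{XYZ}=k_{XY}\,k_{YZ}-k_{XZ}.
\]
Again by the signs, it averages to zero in $X$ and in $Z$. The average of
$k_{XY}k_{YZ}$ over $Y$, at the values $(p,s)$ of $X$ and $(p'',s'')$ of $Z$, is
\[
 |\Pi|\,s\,s''\sum_{p'\in\Pi}A_{XY}(p,p')A_{YZ}(p',p''),
\]
which equals $k_{XZ}$ by lemma~\ref{lemma:matrices}(a). So $k_{XYZ}$ averages to
zero in $Y$ as well. Now put
\[
 \rho=1+\sum_{\text{links}}k_{XY}+\sum_{\text{triangles}}k_{XYZ}.
\]
This function has average one. The set $\Pi$ and the number of terms do not
depend on $\varepsilon$, so $|\rho-1|<\delta$ for small $\varepsilon$. Then
$\rho$ is the density of a positive distribution.

The marginal density of a set of names consists of the terms of $\rho$ that
involve only those names. For a triangle $(X,Y,Z)$, these come from exactly three
links and one triangle. The marginal density is therefore
\[
 1+k_{XY}+k_{YZ}+k_{XZ}+k_{XYZ}=(1+k_{XY})(1+k_{YZ}),
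\]
and $X\ind Z\mid Y$ holds. Each single name is uniform. The pair $(z^-,z^+)$ has
density $1$, and the pair $(S,V)$ has density $1+k_{SV}\not\equiv1$. So $\Sigma$
holds and $\sigma$ fails.

For the Gaussian case, let each name be a centered vector in $\mathbb{R}^\Pi$
with identity covariance. Set $\operatorname{Cov}(X,Y)=A_{XY}$ for each link
$X\to Y$, and let names without a link be uncorrelated. By (L1) this defines a
symmetric matrix, which is positive definite for small $\varepsilon$. For a
triangle, the conditional covariance of $X$ and $Z$ given $Y$ is
$A_{XZ}-A_{XY}A_{YZ}=0$. Lemma~\ref{lemma:matrices}(b) completes the proof.
\end{proof}

\begin{rmk}
Finiteness of the class of $g$ is necessary here. For a positive distribution
each $T_{XY}$ with $X\neq Y$ has norm less than one, since no non-constant
function of $Y$ is a function of $X$. If $g$ is equivalent to arbitrarily long
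words, this forces $W(g)=0$ and hence $\sigma$. So a positive counter-model
exists exactly when the presentation is bounded.
\end{rmk}

\section{Proof for Stable Independence}\label{sec:proofstable}

\subsection{A Normal Form for Counter Machines}

We use systems with a finite state set $Q=Q_0\sqcup Q_1$ and two distinguished
states $q_{\rm in},q_{\rm acc}\in Q_0$. A transition $(q,q',d,E)$ has $q\in Q_e$,
$q'\in Q_{1-e}$, a step $d\in\{\pm1\}^2$, and a set $E\subset\{1,2\}$ of zero
tests, which is empty if $e=1$. It leads from $(q,n)$, where
$n\in\mathbb{N}^2$, to $(q',n+d)$, provided that $n+d\ge0$ and $n_c=0$ for all
$c\in E$. The start is $(q_{\rm in},0,0)$. In a reachable configuration with
$q\in Q_e$, both counters have parity $e$.

Any two-counter machine can be put in this form. Double its counters, and split
each branch of each instruction into two transitions through a new state. A
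counter is incremented by the steps $+1,+1$, decremented by $-1,-1$, and kept by
$+1,-1$. A decrement at zero is blocked automatically. If the machine accepts,
$q_{\rm acc}$ is reachable. If it rejects, finitely many configurations are
reachable and none has state $q_{\rm acc}$.

\subsection{The Statements}

The \textbf{base names} are $K$, $K'$ and four \textbf{registers} $G_c^e$, for
$c\in\{1,2\}$ and $e\in\{0,1\}$. For $G=G_c^e$ write $\bar G=G_c^{1-e}$. The
following names are \textbf{flags}. Each has a set of registers as its
\textbf{scope}.
\begin{itemize}
\item $\nm{Zero}_G$, $\nm{Full}_G$, $\nm{Any}_G$, with scope $\{G\}$.
\item $\nm{Left}_G$, $\nm{Right}_G$, $\nm{Next}_G$, with scope $\{G,\bar G\}$.
\item $\nm{State}_q$ for $q\in Q_e$, with scope $\{G_1^e,G_2^e\}$.
\end{itemize}
There are also auxiliary names $B$, $B_G$ and $C_G$. With $G$ ranging over the
registers, $\Sigma$ consists of the following statements.
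\begin{enumerate}[label=(S\arabic*)]
\item In some fixed order, each base name is independent of the tuple of earlier
ones. For each flag $F$, $(\text{scope of }F,\,K)\Rightarrow F$.
\item $(K,K')\Rightarrow B$,\quad $(G,K')\Rightarrow B_G$,\quad
$(B_G,K)\Rightarrow C_G$,\quad $(B,G)\Rightarrow C_G$,\\
$(C_G,K')\Rightarrow\nm{Full}_G$.
\item $\nm{Zero}_G\Rightarrow\nm{Any}_G$,\quad
$\nm{Next}_G\Rightarrow\nm{Any}_{\bar G}$,\\
$(\nm{Any}_G,\nm{Full}_{\bar G})\Rightarrow\nm{Left}_G$,\quad
$(\nm{Any}_G,\nm{Zero}_{\bar G})\Rightarrow\nm{Right}_G$,\\
$\nm{Left}_G\ind\nm{Right}_G\mid(G,K)$,\quad
$(\nm{Left}_G,\nm{Right}_G)\Rightarrow\nm{Next}_G$.
\item $(\nm{Zero}_{G_1^0},\nm{Zero}_{G_2^0})\Rightarrow\nm{State}_{q_{\rm in}}$
and $\nm{State}_{q_{\rm acc}}\Rightarrow K$. For each transition $(q,q',d,E)$
with $q\in Q_e$,
\[
 \bigl(\nm{State}_q,\ N_1,\ N_2,\ (\nm{Zero}_{G_c^0})_{c\in E}\bigr)
 \Rightarrow\nm{State}_{q'},
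\]
where $N_c=\nm{Next}_{G_c^e}$ if $d_c=+1$, and $N_c=\nm{Next}_{G_c^{1-e}}$ if
$d_c=-1$.
\end{enumerate}
The statement $\sigma$ is $\bigl(B,(B_G,\nm{Zero}_G)_G\bigr)\Rightarrow K$.

\subsection{Accepting Machines}

\begin{proof}[Proof of Proposition~\ref{prop:stable}(a)]
Take a functional model of $\Sigma$. By (S1) and Def.~\ref{def:stable}, every
combination of attained values of the base names is attained. By (S1) and (S2),
all other names are functions of the base names, and we write them as such.

Let $s,t$ be noise points that agree on $B$ and on all $B_G$ and $\nm{Zero}_G$.
Put $k=K(s)$ and $\tilde k=K(t)$. We must show $k=\tilde k$.

A \emph{content} of a register is an ordered pair $(x,\tilde x)$ of its attained
values. Given contents for the scope of a flag $F$, say that $F$ \emph{holds} if
its value at the first components and $k$ equals its value at the second
components and $\tilde k$. Each statement $(F_1,\ldots,F_m)\Rightarrow F$ between
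flags then acts as a rule: at any contents of the four registers, if
$F_1,\ldots,F_m$ hold, so does $F$.

\emph{Step 1: Two special contents.}
Fix $G$, and let $x=G(s)$, $\tilde x=G(t)$, $l=K'(s)$, $\tilde l=K'(t)$. By the
choice of $s$ and $t$, $\nm{Zero}_G$ holds at $(x,\tilde x)$. Also
$B_G(x,l)=B_G(\tilde x,\tilde l)$ and $B(k,l)=B(\tilde k,\tilde l)$. Writing
$C_G$ as a function of $(G,K,K')$, we get from (S2)
\[
 C_G(\tilde x,k,\tilde l)=C_G(x,k,l)=C_G(x,\tilde k,\tilde l).
\]
The outer two points have the same value of $K'$. Hence
$\nm{Full}_G(\tilde x,k)=\nm{Full}_G(x,\tilde k)$. So $\nm{Full}_G$ holds at the
reversed content $(\tilde x,x)$.

\emph{Step 2: Successors.}
Suppose $\nm{Any}_G$ holds at some content $(a,\tilde a)$. Let $y=\bar G(s)$ and
$\tilde y=\bar G(t)$. By step 1 and (S3), with arguments ordered as
$(G,\bar G,K)$,
\[
 \nm{Left}_G(a,\tilde y,k)=\nm{Left}_G(\tilde a,y,\tilde k),\qquad
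 \nm{Right}_G(a,y,k)=\nm{Right}_G(\tilde a,\tilde y,\tilde k).
\]
Call these two values $L$ and $R$. In the context $(G,K)=(a,k)$, each of them is
attained. By the independence in (S3) they are attained together, at some value
$b$ of $\bar G$. Likewise they are attained together in the context
$(\tilde a,\tilde k)$, at some value $\tilde b$. So $\nm{Left}_G$ and
$\nm{Right}_G$ both hold when $G$ has content $(a,\tilde a)$ and $\bar G$ has
content $(b,\tilde b)$. By (S3), $\nm{Next}_G$ and $\nm{Any}_{\bar G}$ hold there
too.

\emph{Step 3: The run.}
Start from the content at which $\nm{Zero}_{G_c^0}$ holds by step 1, and iterate
step 2. This gives contents $v_{c,n}$ of $G_c^{\,n\bmod2}$, for $n\ge0$, such that
the flag $\nm{Next}$ of that register holds at $(v_{c,n},v_{c,n+1})$. By (S4) and
induction along the run, $\nm{State}_q$ holds at $(v_{1,n_1},v_{2,n_2})$ for
every reachable $(q,n_1,n_2)$. In particular $\nm{State}_{q_{\rm acc}}$ holds
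somewhere. As it determines $K$, we get $k=\tilde k$.
\end{proof}

\subsection{Rejecting Machines}

\begin{proof}[Proof of Proposition~\ref{prop:stable}(b)]
Choose $\ell\ge1$ such that all reachable counter values are less than
$2^\ell-1$, and put $\psi(u)=\min(u+1,2^\ell-1)$. The noises are single bits:
$K$, $K'$, and $\ell$ bits for each register. Let $u_G$ be the result of adding
$K$ modulo two to each bit of $G$. We read it both as a bit string and as an
integer.

For a condition $P$ on the values $u_G$ in a scope, let $\langle P\rangle$ be the
variable that reports these values, and also reports $K$ \emph{unless $P$ is
true}. Set
\begin{gather*}
 \nm{Zero}_G=\langle u_G=0\rangle,\qquad
 \nm{Full}_G=\langle u_G=2^\ell-1\rangle,\qquad
 \nm{Any}_G=\langle\text{true}\rangle,\\
 \nm{Next}_G=\langle u_{\bar G}=\psi(u_G)\rangle,\qquad
 \nm{State}_q=\langle(q,u_{G_1^e},u_{G_2^e})\text{ is reachable}\rangle.
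\end{gather*}
Let $\nm{Left}_G$ report $u_G$, the bits of $u_{\bar G}$ at the positions where
$\psi(u_G)$ has a one, and $K$ unless all these bits are one. Let $\nm{Right}_G$
report $u_G$, the other bits of $u_{\bar G}$, and $K$ unless all those bits are
zero. Then (S1) holds.

\emph{The statements (S3) and (S4).}
A statement $(\langle P_1\rangle,\ldots,\langle P_m\rangle)\Rightarrow\langle
P\rangle$ holds whenever the scopes on the left cover the scope on the right and
$P_1\wedge\cdots\wedge P_m$ implies $P$. Indeed, either $K$ is reported on the
left, or it is not needed on the right. This covers the first two statements of
(S3), and the same argument gives the next two. The pair
$(\nm{Left}_G,\nm{Right}_G)$ determines $u_G$ and $u_{\bar G}$, and it reports $K$
unless $u_{\bar G}=\psi(u_G)$. So it determines $\nm{Next}_G$.

Fixing $(G,K)$ fixes some noise coordinates, and with them $u_G$. In this
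context $\nm{Left}_G$ reads only the bits of $\bar G$ at which $\psi(u_G)$ has a
one, and $\nm{Right}_G$ reads only the others. The former bits form a split, so
the independence in (S3) holds stably.

In (S4), the start configuration is reachable, and $\nm{State}_{q_{\rm acc}}$
always reports $K$. If $(q,n)$ is reachable then $n_c<2^\ell-1$. Hence
$\psi(n_c)=n_c+1$, and $\psi(n'_c)=n_c$ forces $n'_c=n_c-1\ge0$. So the conditions
on the left of a transition statement imply the condition on its right.

\emph{The statements (S2).}
Write $\mathbf 0$ and $\mathbf 1$ for the two constant bit strings. Let $B$ be the
pair $(K,K')$ with the values $(0,0)$ and $(1,1)$ identified. Let $B_G$ be the
pair $(G,K')$ with $(\mathbf 0,0)$ and $(\mathbf 1,1)$ identified. Join two values
of the triple $(G,K,K')$ if they agree on $(B_G,K)$ or on $(B,G)$, and let $C_G$
be the connected component. The first four statements of (S2) then hold by
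construction.

The edges are $(\mathbf 0,k,0)-(\mathbf 1,k,1)$ for each $k$, and
$(x,0,0)-(x,1,1)$ for each $x$. Every edge changes $K'$. The only components with
more than one edge are
\[
 (\mathbf 1,0,1)-(\mathbf 0,0,0)-(\mathbf 0,1,1)
 \qquad\text{and}\qquad
 (\mathbf 0,1,0)-(\mathbf 1,1,1)-(\mathbf 1,0,0).
\]
So $(C_G,K')$ determines $(G,K)$, except that it may confuse $(\mathbf 1,0)$ with
$(\mathbf 0,1)$. Both have $u_G=2^\ell-1$ and thus the same value of
$\nm{Full}_G$. This is the last statement of (S2).

\emph{The statement $\sigma$ fails.}
The all-zero and the all-one noise point agree on $B$ and on every $B_G$. Both
have $u_G=0$ for all $G$, so they agree on every $\nm{Zero}_G$. They differ in
$K$.
\end{proof}

\section{Known Sample Spaces and Temporal Inference}\label{sec:temporal}

Both reductions use an unbounded number of contexts. For distributions, fixing
the ranges makes implication decidable by Tarski's theorem. For stable
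independence this is not immediate, because the hidden noise space is still
unbounded. This is the setting of \cite[\S6]{Garrabrant}.

\begin{definition}
Let $\Omega$ be a finite set of possible observations. We regard a partition of
$\Omega$ as a variable on $\Omega$. A \textbf{database} $D=(D^+,D^-)$ consists of
two lists of statements about such variables. A \textbf{model} of $D$ is a noise
space with a map $f\colon\Noise\to\Omega$, not necessarily onto, such that after
composition with $f$ every statement in $D^+$ holds stably and no statement in
$D^-$ does. The database is \textbf{consistent} if it has a model. We write
$X<_DY$ if $h(X\circ f)\subsetneq h(Y\circ f)$ in every model.
\textbf{Temporal inference} is the problem of deciding $X<_DY$, with $\Omega$ and
all partitions listed explicitly.
\end{definition}

Garrabrant asks whether this problem is decidable, whether the size of the
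relevant models can be bounded in terms of $|\Omega|$, and whether inference can
be done efficiently \cite[\S7]{Garrabrant}. We know of no earlier answers.
Recall that 2NEXP is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$.

\begin{prop}\label{prop:temporal}
(The proof is in \S\ref{apdx:temporal}.)
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal X$ be a set of variables on $\Omega$, and let
$m=|D^+||\Omega|+|\mathcal X|$. For each model of $D$ there is a model with the
same inclusions between the histories of the members of $\mathcal X$, which has
at most $2^m$ noises with at most $2|D^-|+2^{m+1}|\mathcal X|+1$ values each.
\item Temporal inference is co-2NEXP-complete. It remains so for databases that
are guaranteed to be consistent and contain only unconditional statements.
\item There are consistent databases of size polynomial in $n$ all of whose
models have at least $2^n$ noises and at least $2^{2^n}$ points.
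\end{enumerate}
\end{prop}

There are finitely many variables and statements on $\Omega$, so (a) gives a
computable bound in terms of $|\Omega|$ alone. By (b) and the time hierarchy
theorem, no algorithm for temporal inference runs in exponential time.

\section{Conclusion}

Positivity removes deterministic relations, and stability removes fine-tuned
noise distributions. Neither removes links that are present only in some
contexts. We have shown that under either assumption such links suffice to make
the logic of conditional independence undecidable. A complete method for
reasoning with independence constraints must therefore restrict the models or
the statements in some further way.

\paragraph{Future-Work:}
We do not know whether implication is decidable when positivity and stability are
imposed together, that is, for functional models in which every joint state is
attained. It would also be useful to find classes of databases on which temporal
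inference is tractable.

\paragraph{Limitations:}
The undecidability results need unbounded ranges or dimensions, and say nothing
about binary variables or scalar Gaussians. Unlike Prop.~\ref{prop:positive},
Prop.~\ref{prop:stable} uses statements with repeated names to express functional
dependence. The lower bounds in Prop.~\ref{prop:temporal} concern databases that
list only some of the statements on $\Omega$.

\appendix

\section{Details on Temporal Inference}\label{apdx:temporal}

We identify a variable on $\Omega$ with its composition with $f$.

\subsection{Small Models}

A \textbf{box} is a product of nonempty subsets of the sets $\Noise_i$. It is
again a noise space.

\begin{lemma}\label{lemma:box}
A statement that holds stably on $\Noise$ holds stably on every box. If it fails
on $\Noise$, there are two points such that it fails on every box containing
them.
\end{lemma}
\begin{proof}
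A split remains a split on a box, which gives the first claim. For the second,
attach an indeterminate $w_{i,v}$ to each value $v$ of each noise $i$. Put
$w(s)=\prod_iw_{i,s_i}$, and extend $w$ additively to events. For values $x,y,z$
consider
\[
 w(x,y,z)\,w(z)-w(x,z)\,w(y,z).
\]
This polynomial is homogeneous in the indeterminates of each noise. It therefore
vanishes at all product distributions if and only if it is zero. By
lemma~\ref{lemma:fundamental}, the statement fails exactly if one of these
polynomials has a monomial $w(s)w(t)$ with nonzero coefficient. Passing to a box
sets the indeterminates of the removed values to zero. If the box contains $s$
and $t$, this monomial survives.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temporal}(a)]
Choose a split for each statement in $D^+$ and each value of its conditioning
variable. Together with the histories of the members of $\mathcal X$, these are
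at most $m$ subsets of $I$. Merge noises that lie in exactly the same subsets
into a single noise. At most $2^m$ noises remain.

The chosen splits are unions of merged groups, so $D^+$ still holds. A split of
the new space gives a split of the old one, so the statements in $D^-$ still
fail. The new history of $X\in\mathcal X$ consists of the groups contained in its
old history.

Now select one arbitrary point, and the two points of lemma~\ref{lemma:box} for
each statement in $D^-$. For each $X\in\mathcal X$ and each noise $i$ in its new
history, also select two points that differ only at $i$ and have different values
of $X$. The smallest box containing all selected points is a model of $D$ with
the same histories for $\mathcal X$, and it satisfies the stated bound.
\end{proof}

To refute $X<_DY$ it thus suffices to guess a model of doubly exponential size.
It can be checked in doubly exponential time by trying all splits. So temporal
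inference is in co-2NEXP.

\subsection{Counting by Splicing}

We reduce from a standard 2NEXP-complete problem, obtained from the encoding of
machine runs by tilings (see \cite{Tilings}). The input is a finite set $\Theta$,
relations $R_1,R_2\subset\Theta^2$, an element $\theta_0\in\Theta$, and $n\ge1$ in
unary. The question is whether there is a \textbf{tiling}: a map
$\tau\colon\{0,\ldots,2^{2^n}-1\}^2\to\Theta$ with $\tau(0,0)=\theta_0$ and,
wherever defined,
\[
 (\tau(i,j),\tau(i+1,j))\in R_1,\qquad(\tau(i,j),\tau(i,j+1))\in R_2.
\]

A \textbf{tape} has one bit for each address $\alpha\in\{0,1\}^n$. We read it as
an integer, with lexicographically smaller addresses less significant. For sets
$A_0,A_1$ of pairs of tapes and $1\le d\le n$, let $A_0\bowtie_dA_1$ be the set
of pairs that, for both $e=0$ and $e=1$, agree with a member of $A_e$ on the
addresses with $\alpha_d=e$.

Let $\mathcal A=\{\nm{Eq},\nm{Car},\nm S_0,\ldots,\nm S_n\}$ name the least sets
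of pairs that contain the following \textbf{seeds} and obey the following
\textbf{rules}. The seeds are pairs of constant tapes: $(0,0)$ and $(1,1)$ for
$\nm{Eq}$, $(1,0)$ for $\nm{Car}$, and $(0,1)$ for $\nm S_n$. The rules are, for
$1\le d\le n$,
\[
 \nm{Eq}\supset\nm{Eq}\bowtie_d\nm{Eq},\qquad
 \nm S_{d-1}\supset\nm S_d\bowtie_d\nm{Eq},\qquad
 \nm S_{d-1}\supset\nm{Car}\bowtie_d\nm S_d.
\]

\begin{lemma}\label{lemma:splice}
$\nm{Eq}$ consists of the pairs $(t,t)$, and $\nm S_0$ of the pairs $(t,t+1)$.
\end{lemma}
\begin{proof}
Splicing preserves equality of the two tapes. It produces every pair $(t,t)$, by
induction on the number of address bits on which $t$ depends.

We claim that a pair lies in $\nm S_d$ if and only if, for some
$\gamma\in\{0,1\}^{n-d}$, its two bits at each address $\alpha$ are $(1,0)$,
$(0,1)$, or equal, according as $(\alpha_{d+1},\ldots,\alpha_n)$ is smaller than,
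equal to, or larger than $\gamma$. This is clear for $d=n$. The two rules for
$\nm S_{d-1}$ put a $0$ and a $1$, respectively, in front of $\gamma$, which
proves the claim by downward induction. For $d=0$ it describes binary addition of
one.
\end{proof}

\subsection{The Database}

We first describe the \emph{intended model} for an arbitrary map $\tau$ with
$\tau(0,0)=\theta_0$. Its noises are three \textbf{selectors} $M\in\mathcal A$ and
$M_0,M_1\in\mathcal A\times\{1,\ldots,n\}$, and the individual bits of four tapes
$t_1,t_1',t_2,t_2'$. The observation consists of the selectors and the following
variables, where $a\in\{1,2\}$ and $e\in\{0,1\}$.
\begin{itemize}
\item \textbf{Markers} $Z_a,Z_a'\in\{0,1,*\}$. They say whether $t_a$,
respectively $t'_a$, is constantly $0$, constantly $1$, or neither.
\item A bit $W_a$. It says whether $(t_a,t_a')$ lies in the set named by $M$.
\item A bit $H_{e,a}$. For $M_e=(A,d)$, it says whether $(t_a,t_a')$ agrees with a
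member of $A$ on the addresses with $\alpha_d=e$.
\item Tiles $T=\tau(t_1,t_2)$, $T_1=\tau(t_1',t_2)$ and $T_2=\tau(t_1,t_2')$.
\end{itemize}
Let $\Omega$ be the set of all tuples of values of these variables that obey the
following conditions.
\begin{enumerate}[label=($\Omega$\arabic*)]
\item If $M=A$ and $(Z_a,Z_a')$ is a seed of $A$, then $W_a=1$.
\item If $M=A$, $M_e=(A,d)$ and $W_a=1$, then $H_{e,a}=1$.
\item If $A\supset A_0\bowtie_dA_1$ is a rule, $M=A$, $M_0=(A_0,d)$,
$M_1=(A_1,d)$ and $H_{0,a}=H_{1,a}=1$, then $W_a=1$.
\item If $M=\nm{Eq}$ and $W_a=1$, then $T_a=T$.
\item If $Z_1=Z_2=0$, then $T=\theta_0$.
\end{enumerate}
Then $|\Omega|=O(n^5|\Theta|^3)$. Put $W=(W_1,W_2)$ and $H_e=(H_{e,1},H_{e,2})$.
Let $H_e^d$ equal $H_e$ if the second component of $M_e$ is $d$, and a blank
symbol otherwise. The list $D^+$ contains the following unconditional statements.
\begin{enumerate}[label=(D\arabic*)]
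\item The three selectors and four markers are pairwise independent.
\item $W\ind(M_0,M_1)$, and $H_e\ind(M,M_{1-e})$ for both $e$.
\item $H_0^d\ind H_1^d$ for each $d$.
\item Each of $T,T_1,T_2$ is independent of the selectors, and of the markers of
the two tapes that it does not read in the intended model.
\end{enumerate}
The list $D^-$ contains $\one_E\ind\one_E$ for each event $E$ that fixes the value
of one selector, or fixes one marker to $0$ or to $1$. So each of these events
occurs in every model. Finally, let $\nm{Err}$ be the indicator of the event that
$M=\nm S_0$ and, for some $a$, $W_a=1$ and $(T,T_a)\notin R_a$.

The database can be computed in polynomial time. Every intended model is a model
of it, so it is consistent.

\begin{lemma}\label{lemma:tiling}
There is a model with $\nm{Err}\equiv0$ if and only if there is a tiling.
\end{lemma}
\begin{proof}
For a tiling, take the intended model and use lemma~\ref{lemma:splice}.

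Conversely, take a model with $\nm{Err}\equiv0$. By (D1), the histories of the
selectors and markers are disjoint. For each event mentioned in $D^-$, choose a
witness point at which it occurs. Give each noise $i$ an address $\alpha(i)$, with
$\alpha(i)_d=0$ if $i\in h(H_0^d)$ and $\alpha(i)_d=1$ otherwise. By (D3), every
$i\in h(H_e^d)$ has $\alpha(i)_d=e$.

To any three selector values and four tapes we assign a noise point, coordinate
by coordinate:
\begin{itemize}
\item On the history of a selector, copy the witness of its chosen value.
\item At a noise $i$ in the history of the marker of a tape $t$, copy the witness
of that marker taking the value $t(\alpha(i))$.
\item Elsewhere, copy one fixed point.
\end{itemize}
All observed variables thereby become functions of the selector values and the
tapes. The selectors take the chosen values, and the marker of a constant tape
takes that constant. By (D2), $H_e$ does not depend on $M$ or $M_{1-e}$. For
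$M_e=(A,d)$ it equals $H_e^d$, so it reads only tape bits with $\alpha_d=e$. By
(D4), the tiles are functions $T(t_1,t_2)$, $T_1(t_1',t_2)$ and $T_2(t_1,t_2')$.

We claim that $W_a=1$ whenever $M=A$ and $(t_a,t_a')\in A$. We use induction on
the generation of the sets in $\mathcal A$. For seeds this is ($\Omega$1).
Suppose the pair arises by a rule $A\supset A_0\bowtie_dA_1$ from earlier pairs
$\pi_0\in A_0$ and $\pi_1\in A_1$. Keep the other two tapes fixed. At the pair
$\pi_e$, with $M=A_e$ and $M_e=(A_e,d)$, induction and ($\Omega$2) give
$H_{e,a}=1$. This value is unchanged if we replace $\pi_e$ by $(t_a,t_a')$ and
alter the other two selectors. So ($\Omega$3) gives $W_a=1$ at $(t_a,t'_a)$, for
$M=A$ and one choice of $M_0,M_1$. By (D2) it holds for every choice.

By the claim, ($\Omega$4) and lemma~\ref{lemma:splice}, the three functions
$T,T_1,T_2$ coincide. Applying the claim to $\nm S_0$ and using $\nm{Err}\equiv0$,
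we see that this function respects $R_1$ and $R_2$. By ($\Omega$5) it is a tiling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temporal}(b) and (c)]
Membership in co-2NEXP was shown above. The variable $\nm{Err}$ is a function of
$M$, $W$ and the tiles, so in every model its history is disjoint from that of
$M_0$. It takes the value $0$, because $M=\nm{Eq}$ occurs. Hence
$h(M_0)\subsetneq h(M_0,\nm{Err})$ if and only if $\nm{Err}\not\equiv0$. By
lemma~\ref{lemma:tiling}, $M_0<_D(M_0,\nm{Err})$ holds if and only if there is no
tiling. This proves (b).

For (c), let $\Theta=\{-2,\ldots,2\}$ and $\theta_0=0$. Let $R_1$ consist of
$(-2,-2)$, $(2,2)$ and all pairs $(k,k+1)$, and let $R_2$ be its converse. Remove
from $\Omega$ the observations with $\nm{Err}=1$. The database stays consistent,
because $i-j$ truncated to $\Theta$ is a tiling.

In any tiling, induction on $j$ gives $\tau(j,j)=0$ and $\tau(i,j)>0$ for $i>j$.
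So in the proof of lemma~\ref{lemma:tiling}, the $2^{2^n}$ values of $t_1$ give
different assignments to the noises in $h(Z_1)$. These assignments use at most two
values of each noise. Hence there are at least $2^n$ noises and at least
$2^{2^n}$ points.
\end{proof}

\end{document}
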